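\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trans}{^{\mathrm{T}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Error Bounds for Sparse Functional Log-Contrast Regression: A Short Proof by Integration by Parts}
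\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regressing a health outcome on microbiome trajectories leads, after a log transformation and a basis expansion, to a group lasso whose coefficient groups must add up to zero. Sun, Xu, Cong, Li and Chen bounded the prediction and estimation errors of this estimator with the help of an imported tail inequality for weighted chi-square sums. We prove their theorem from first principles. The noise is controlled by one integration by parts and Markov's inequality, at a moment whose order can be read off from the formula for the penalty level. No concentration theorem, reduction to chi-square variables or moment generating function is used. The assumptions and the range of penalty levels are unchanged, while the failure probability and the estimation bound are both halved.
\end{abstract}

\section{Introduction}

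Longitudinal microbiome studies record how the relative abundances of many taxa change over time, and often ask which of these trajectories are related to a later clinical outcome. In the study analyzed by \citet{Sun2018}, the trajectories came from the first month of life of preterm infants, and the outcome was a neurobehavioral stress score. Subjects are few in such studies and every taxon contributes a whole coefficient curve, so finite-sample guarantees are of particular interest.

Regression on proportions is usually based on the log-contrast model of \citet{Aitchison1984}. \citet{Lin2014} fitted it in high dimensions by a lasso with a zero-sum constraint. \citet{Sun2018} allowed the compositions to be functions of time and arrived at a constrained group lasso. Their main theorem bounds its errors for all penalty levels above an explicit threshold. The proof adapts the group lasso analysis of \citet{Lounici2011}, which in turn builds on \citet{Bickel2009}. Its one nonelementary step is to show that this particular threshold dominates the noise. That step is delegated to Lemma A.1 of \citet{Lounici2011}, an inequality going back to \citet{Cavalier2002}, and to a calculation that converts the inequality into a penalty level. One can shorten the calculation by quoting \citet{Laurent2000} or \citet{Hsu2012} instead, but the work then lies in the quoted result.

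We show that the threshold has an elementary explanation. The moments of the normalized squared noise in each group obey a one-line recursion, and Markov's inequality for one of them gives the threshold with its exact constants. The ingredients have precedents. Concentration through identities of the kind in \citet{Stein1981} was developed by \citet{Chatterjee2007}, and \citet[Section 6]{Tropp2015} used Gaussian integration by parts to compute moments of random matrices. Essentially our moment estimate appears in \citet[Lemma 3]{Bahmani2025}, where it is combined with Markov's inequality to bound norms up to constant factors. The tail exponent we pass through is known in trace estimation \citep{Cortinovis2022}; see \citet[Corollary 1]{Hallman2024}. The deterministic part of our proof uses the reference component as \citet{Sun2018} did, and merges the two errors as in \citet[Theorem 6.1]{Buhlmann2011}. Our contribution is the short and complete route to the theorem. None of these works is invoked in the proof.

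Section \ref{sec:setup} introduces the model and the estimator. The results are stated in Section \ref{sec:th}, and Section \ref{sec:comp} compares the argument with earlier ones. Section \ref{sec:dis} closes with a few remarks. The proofs make up Section \ref{sec:proofs} of the Supplemental Materials, which follows the references.

\section{Log-Contrast Model and Problem Setup}\label{sec:setup}

For subject $i=1,\ldots,n$, let $y_i$ be the outcome and $x_{ij}(t)>0$ the proportion of component $j=1,\ldots,p$ at time $t$. Given basis functions $\phi_1,\ldots,\phi_k$, let $\bZ_j\in\mathbb{R}^{n\times k}$ have entries $\int \phi_l(t)\log x_{ij}(t)\,dt$, and put $\bZ=[\bZ_1,\ldots,\bZ_p]$. When the coefficient curves lie in the span of the basis, the functional log-contrast model reads
\[
\by=\bZ\bbeta^*+\be=\sum_{j=1}^p\bZ_j\bbeta_j^*+\be,
\qquad \sum_{j=1}^p\bbeta_j^*=\bzero,
\]
with $\bbeta_j^*\in\mathbb{R}^k$. From here on the $\bZ_j$ may be any nonrandom $n\times k$ matrices. Let $\cS=\{j:\bbeta_j^*\neq\bzero\}$ and $s^*=|\cS|$. For a penalty level $\lambda>0$, a constrained group lasso estimator is any
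\begin{equation}\label{eq:cgl}
\widehat{\bbeta}\in\arg\min\Big\{\frac{1}{2n}\|\by-\bZ\bbeta\|^2+\lambda\sum_{j=1}^p\|\bbeta_j\|\;:\;\sum_{j=1}^p\bbeta_j=\bzero\Big\},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

Taking log-ratios against a reference component $r$ replaces $\bZ_j$ by $\bZ_j-\bZ_r$. The corresponding Gram matrices are
\[
\bPsi_{\bar r,j}=(\bZ_j-\bZ_r)\trans(\bZ_j-\bZ_r)/n,\qquad j\neq r.
\]
We write $\sigma_{\max}(\cdot)$ for the largest eigenvalue, and $\bDelta_{\cJ}$ for the part of $\bDelta\in\mathbb{R}^{pk}$ formed by the groups $\bDelta_j\in\mathbb{R}^k$ with $j\in\cJ$.

\section{Theoretical Perspectives}\label{sec:th}

The assumptions are those of \citet{Sun2018}. They take the error variance to be one but keep $\sigma$ in the penalty level, so we allow any $\sigma>0$.

\begin{assumption}\label{as:noise}
The error vector satisfies $\be\sim\mathrm{N}(\bzero,\sigma^2\mathbf{I}_n)$.
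\end{assumption}

\begin{assumption}[Restricted Eigenvalue Condition]\label{as:re}
For some $\kappa>0$, the inequality $\|\bZ\bDelta\|\geq\kappa\sqrt n\,\|\bDelta_{\cJ}\|$ holds whenever $\cJ\subset\{1,\ldots,p\}$ and $\bDelta\in\mathbb{R}^{pk}$ satisfy
\[
|\cJ|\leq s^*,\qquad \sum_{j=1}^p\bDelta_j=\bzero,\qquad
\sum_{j\notin\cJ}\|\bDelta_j\|+\min_j\|\bDelta_j\|\leq3\sum_{j\in\cJ}\|\bDelta_j\|.
\]
\end{assumption}

The prediction error and the estimation error are measured by
\[
R=\frac1n\|\bZ(\widehat{\bbeta}-\bbeta^*)\|^2,\qquad
L=\sum_{j=1}^p\|\widehat{\bbeta}_j-\bbeta_j^*\|+\min_j\|\widehat{\bbeta}_j-\bbeta_j^*\|.
\]

\begin{theorem}[Error Bounds]\label{th:main}
Let $p\geq3$ and $q>1$, and put $u=q\log(p-1)$ and $h=2u+\sqrt{ku}$. Under Assumptions \ref{as:noise} and \ref{as:re}, if
\begin{equation}\label{eq:lambda}
\lambda\geq\min_r\max_{j\neq r}\frac{2\sigma}{\sqrt n}
\sqrt{\tr(\bPsi_{\bar r,j})+2h\,\sigma_{\max}(\bPsi_{\bar r,j})},
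\end{equation}
then, outside an event of probability at most $(p-1)^{1-q}$, every solution of \eqref{eq:cgl} obeys
\[
R+2\lambda L\leq\frac{16\lambda^2s^*}{\kappa^2}.
\]
In particular, $R\leq16\lambda^2s^*/\kappa^2$ and $L\leq8\lambda s^*/\kappa^2$.
\end{theorem}

Theorem 1 of \citet{Sun2018} asserts, under the same condition \eqref{eq:lambda}, that $R\leq16\lambda^2s^*/\kappa^2$ and $L\leq16\lambda s^*/\kappa^2$ with probability at least $1-2(p-1)^{1-q}$. This number is negative if $p=2$ or $q\leq1$, so Theorem \ref{th:main} contains their result in full. Their selection result follows as well.

\begin{assumption}[$\beta$-min Condition]\label{as:min}
Every $j\in\cS$ has $\|\bbeta_j^*\|>16\lambda s^*/\kappa^2$.
\end{assumption}

\begin{corollary}[Selection Consistency]\label{cor:sel}
Add Assumption \ref{as:min} to the hypotheses of Theorem \ref{th:main}. Then $\{j:\|\widehat{\bbeta}_j\|>8\lambda s^*/\kappa^2\}=\cS$ outside an event of probability at most $(p-1)^{1-q}$.
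\end{corollary}

\section{Comparison with Existing Proofs}\label{sec:comp}

All the proofs considered here bound the upper tail of $Q=\|\bA\bxi\|^2$, where $\bxi$ is standard normal and $\bPsi=\bA\bA\trans$ is one of the Gram matrices. Scale so that $\sigma_{\max}(\bPsi)=1$, and write $d=\tr(\bPsi)$. What is needed is $\Prob(Q>d+2h)\leq\exp(-u)$.

The usual shortcut does not deliver this. Gaussian concentration of the norm gives the level $(\sqrt d+\sqrt{2u})^2$. For $\bPsi=\mathbf{I}_k$ this is $k+2\sqrt{2ku}+2u$, which exceeds $d+2h=k+2\sqrt{ku}+4u$ once $k\geq6u$. The shortcut therefore misses part of the range \eqref{eq:lambda} when the basis is large.

The simplest earlier route to the full range that we know of is through the bound
\begin{equation}\label{eq:LM}
\Prob\Big(Q>d+2\sqrt{u\tr(\bPsi^2)}+2u\Big)\leq\exp(-u)
\end{equation}
of \citet[Lemma 1]{Laurent2000}, in the form given by \citet[Proposition 1]{Hsu2012}. Written out, it has four stages:
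\begin{enumerate}
\item[(I)] diagonalize the quadratic form and use rotational invariance to obtain independent chi-square variables;
\item[(II)] compute their moment generating functions on an interval where all are finite;
\item[(III)] bound the logarithms of these functions through a power series;
\item[(IV)] optimize the Chernoff parameter and solve for the deviation level.
\end{enumerate}
The original proof also rests on stage (I). It then quotes a two-sided inequality in place of (II) and (III), and that inequality must still be solved for $\lambda$.

Our proof replaces these stages by the two displays \eqref{eq:rec} and \eqref{eq:markov} below. It stays in the given coordinates and integrates only polynomials. There is nothing to optimize or invert, since the order of the moment is the number $h$ in \eqref{eq:lambda}, rounded up. The saving is possible because \eqref{eq:LM} is finer than the theorem requires: condition \eqref{eq:lambda} does not involve $\tr(\bPsi^2)$, and it allows $4u$ in place of $2u$.

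The deterministic part is standard, though shorter than in the original. It compares $\widehat{\bbeta}$ with $\bbeta^*$ only, and one inequality yields both error bounds.

\section{Discussion}\label{sec:dis}

We have derived the error bounds for the constrained group lasso using only calculus and elementary inequalities. Two extensions can be read off from the proof. First, $k$ enters only through $d\leq k$, so for each nonzero Gram matrix $\bPsi$ it may be replaced in $h$ by the effective rank $\tr(\bPsi)/\sigma_{\max}(\bPsi)$. Second, the errors may be correlated. If $\be=\sigma\mathbf{C}\bxi$ with $\mathbf{C}$ of operator norm at most one, then replacing $\bA$ by $\bA\mathbf{C}$ increases neither the trace nor the largest eigenvalue of $\bA\bA\trans$, and Theorem \ref{th:main} holds as stated. Like the original theorem, ours treats the integrated design as known and the basis expansion as exact. The effects of discrete sampling and of truncation are separate questions.

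\begin{thebibliography}{99}

\bibitem[{Aitchison and Bacon-Shone(1984)}]{Aitchison1984}
Aitchison, J. and Bacon-Shone, J. (1984) Log contrast models for experiments with mixtures. \emph{Biometrika}, \textbf{71}, 323--330.

\bibitem[{Bahmani(2025)}]{Bahmani2025}
Bahmani, S. (2025) Variational tail bounds for norms of random vectors and matrices. arXiv:2503.17300, version of June 2026.

\bibitem[{Bickel \emph{et~al.}(2009)}]{Bickel2009}
Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B. (2009) Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, \textbf{37}, 1705--1732.

\bibitem[{B\"uhlmann and van~de Geer(2011)}]{Buhlmann2011}
B\"uhlmann, P. and van~de Geer, S. (2011) \emph{Statistics for High-Dimensional Data}. Springer.

\bibitem[{Cavalier \emph{et~al.}(2002)}]{Cavalier2002}
Cavalier, L., Golubev, G.~K., Picard, D. and Tsybakov, A.~B. (2002) Oracle inequalities for inverse problems. \emph{Ann. Statist.}, \textbf{30}, 843--874.

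\bibitem[{Chatterjee(2007)}]{Chatterjee2007}
Chatterjee, S. (2007) Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, \textbf{138}, 305--321.

\bibitem[{Cortinovis and Kressner(2022)}]{Cortinovis2022}
Cortinovis, A. and Kressner, D. (2022) On randomized trace estimates for indefinite matrices with an application to determinants. \emph{Found. Comput. Math.}, \textbf{22}, 875--903.

\bibitem[{Hallman(2024)}]{Hallman2024}
Hallman, E. (2024) Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

\bibitem[{Hsu \emph{et~al.}(2012)}]{Hsu2012}
Hsu, D., Kakade, S.~M. and Zhang, T. (2012) A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, \textbf{17}, no.~52, 1--6. Numbering as in arXiv:1110.2842.

\bibitem[{Laurent and Massart(2000)}]{Laurent2000}
Laurent, B. and Massart, P. (2000) Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, \textbf{28}, 1302--1338.

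\bibitem[{Lin \emph{et~al.}(2014)}]{Lin2014}
Lin, W., Shi, P., Feng, R. and Li, H. (2014) Variable selection in regression with compositional covariates. \emph{Biometrika}, \textbf{101}, 785--797.

\bibitem[{Lounici \emph{et~al.}(2011)}]{Lounici2011}
Lounici, K., Pontil, M., van~de Geer, S. and Tsybakov, A.~B. (2011) Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, \textbf{39}, 2164--2204. Numbering as in arXiv:1007.1771.

\bibitem[{Stein(1981)}]{Stein1981}
Stein, C.~M. (1981) Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, \textbf{9}, 1135--1151.

\bibitem[{Sun \emph{et~al.}(2018)}]{Sun2018}
Sun, Z., Xu, W., Cong, X., Li, G. and Chen, K. (2018) Log-contrast regression with functional compositional predictors: linking preterm infant's gut microbiome trajectories to neurobehavioral outcome. arXiv:1808.02403.

\bibitem[{Tropp(2015)}]{Tropp2015}
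Tropp, J.~A. (2015) Second-order matrix concentration inequalities. arXiv:1504.05919.

\end{thebibliography}

\clearpage
\appendix
\section*{Supplemental Materials}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix an index $r$ attaining the minimum in \eqref{eq:lambda}; it depends only on the design. Let $\bg_j=(\bZ_j-\bZ_r)\trans\be/n$. These vectors are controlled by the next lemma, which is proved right after the theorem.

\begin{lemma}\label{lem:tail}
Let $\bA\in\mathbb{R}^{k\times n}$, $\bPsi=\bA\bA\trans$ and $\bxi\sim\mathrm{N}(\bzero,\mathbf{I}_n)$. For $u>0$ and $h=2u+\sqrt{ku}$,
\[
\Prob\big\{\|\bA\bxi\|^2>\tr(\bPsi)+2h\,\sigma_{\max}(\bPsi)\big\}\leq\exp(-u).
\]
\end{lemma}

We have $\bg_j=\sigma\bA\bxi/\sqrt n$ with $\bA=(\bZ_j-\bZ_r)\trans/\sqrt n$ and $\bxi=\be/\sigma$. The lemma and \eqref{eq:lambda} thus give $\Prob(\|\bg_j\|>\lambda/2)\leq(p-1)^{-q}$ for each $j\neq r$. After discarding an event of probability at most $(p-1)^{1-q}$, we may assume that $\|\bg_j\|\leq\lambda/2$ for all $j\neq r$.

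Put $\bDelta=\widehat{\bbeta}-\bbeta^*$ and split $L=a+b+c$, where
\[
a=\sum_{j\in\cS}\|\bDelta_j\|,\qquad b=\sum_{j\notin\cS}\|\bDelta_j\|,\qquad c=\min_j\|\bDelta_j\|.
\]
Since $\sum_j\bDelta_j=\bzero$, we have $\bZ\bDelta=\sum_{j\neq r}(\bZ_j-\bZ_r)\bDelta_j$. The criterion in \eqref{eq:cgl} is no larger at $\widehat{\bbeta}$ than at $\bbeta^*$. Expanding the square, and then using the Cauchy--Schwarz and triangle inequalities and $\|\bDelta_r\|\geq c$, we get
\begin{align*}
R&\leq2\sum_{j\neq r}\bg_j\trans\bDelta_j+2\lambda\sum_{j=1}^p\big(\|\bbeta_j^*\|-\|\widehat{\bbeta}_j\|\big)\\
&\leq\lambda(a+b-c)+2\lambda(a-b)=\lambda(4a-L).
\end{align*}
As $R\geq0$, this forces $L\leq4a$, that is, $b+c\leq3a$. Assumption \ref{as:re} therefore applies with $\cJ=\cS$ and gives $a\leq\sqrt{s^*}\,\|\bDelta_{\cS}\|\leq\sqrt{s^*R}/\kappa$. Hence
\[
2R+2\lambda L\leq8\lambda a\leq2\sqrt R\cdot\frac{4\lambda\sqrt{s^*}}{\kappa}\leq R+\frac{16\lambda^2s^*}{\kappa^2},
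\]
and subtracting $R$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
The event is empty if $\bA=\bzero$. Otherwise rescale $\bA$ to have operator norm one, so that $\sigma_{\max}(\bPsi)=1$ and $d=\tr(\bPsi)\leq k$. As functions of $\bxi$, the scalar $Q=\|\bA\bxi\|^2$ and the vector $\bv=\bA\trans\bA\bxi$ satisfy
\[
Q=\sum_i\xi_iv_i,\qquad \partial_iQ=2v_i,\qquad \sum_i\partial_iv_i=d,\qquad \|\bv\|^2\leq Q.
\]
Integration by parts against the normal density gives $\E\{\xi_if(\bxi)\}=\E\{\partial_if(\bxi)\}$ for every polynomial $f$. So for each integer $m\geq1$,
\begin{equation}\label{eq:rec}
\E Q^{m+1}=\sum_i\E\,\partial_i(v_iQ^m)=d\,\E Q^m+2m\,\E\big(\|\bv\|^2Q^{m-1}\big)\leq(d+2m)\,\E Q^m.
\end{equation}
Starting from $\E Q=d$, we obtain $\E Q^m\leq d(d+2)\cdots(d+2m-2)\leq(d+m-1)^m$, by the inequality of arithmetic and geometric means. Take $m=\lceil h\rceil$, so that $m-1\leq h\leq m$. Markov's inequality and $1-z\leq\exp(-z)$ yield
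\begin{equation}\label{eq:markov}
\Prob(Q>d+2h)\leq\Big(\frac{d+h}{d+2h}\Big)^{m}\leq\exp\Big(-\frac{h^2}{d+2h}\Big)\leq\exp(-u),
\end{equation}
where the last step holds because $h^2-2hu=h\sqrt{ku}\geq ku\geq du$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sel}]
Let $\tau=8\lambda s^*/\kappa^2$. When the conclusion of Theorem \ref{th:main} holds, $\|\widehat{\bbeta}_j-\bbeta_j^*\|\leq L\leq\tau$ for all $j$. Thus $\|\widehat{\bbeta}_j\|\leq\tau$ for $j\notin\cS$, while Assumption \ref{as:min} gives $\|\widehat{\bbeta}_j\|>2\tau-\tau=\tau$ for $j\in\cS$.
\end{proof}

\end{document}
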